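# Prescribed Value Functions and Unstable Levels in State-Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which functions of $\delta$ can be the optimal value of a control problem governed by an elliptic equation $Ay+\phi(y)=u$ under the state constraint $|y|\le\delta$. The value is known to be nonincreasing and right-continuous. For every nondecreasing nonlinear $\phi$ of class $C^2$ we prove a converse on a suitable interval of levels: up to an additive constant, each such function is the value of a problem with a quadratic tracking cost and a compact convex control set. For the Laplacian in dimension three we obtain the same conclusion, up to a linear term, when the control acts on a subdomain between two constant bounds. This requires a specially chosen bounded source and a nonconvex integral cost of the state. In the latter problems the linearized Slater condition fails at every optimal control, for every level in the interval. In both classes, the unstable levels inside the interval can form any prescribed countable set.

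## 1 Introduction

This paper deals with the optimal value $\inf(P_\delta)$ of a semilinear elliptic control problem as a function of the bound $\delta$ imposed on the state. Bonnans and Casas [4], [5] showed that much depends on this function. A Lipschitz estimate from the right, which is the calmness of Clarke [9], yields optimality conditions in qualified form. Continuity from the left yields the convergence of finite element approximations. Since the value is monotone, the first property fails at most on a null set of levels and the second at most on a countable set.

That argument does not use the state equation, so one may expect the true exceptional sets to be much smaller. For a linear equation the value has no jumps [4, Corollary 1]. In smooth finite-dimensional programs, Sard's theorem gives a constraint qualification for almost every right-hand side [16]. For semialgebraic programs only finitely many levels are exceptional [3]. It is therefore natural to ask whether the unstable levels of a semilinear problem are at least nowhere dense. One may also ask whether the linearized Slater condition, which remains the usual hypothesis (see [1], [12]), holds at almost every level.

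We answer both questions negatively by solving an inverse problem. Let $\phi$ be any nondecreasing nonlinear $C^2$ function, for instance $y^3$. There is an interval on which every nonincreasing right-continuous function is, up to a constant, the value of a problem with the standard quadratic cost and a suitable convex control set (Theorem 1).

Our main result, Theorem 2, shows that unusual control sets are not needed. For the Laplacian in dimension three, every such function is obtained, up to a linear term, with constant bounds on a control acting in a subdomain. The cost is a nonconvex integral functional of the state, and the prescribed function is encoded in a bounded source term. In these problems the Slater condition fails at every solution for a whole interval of levels. Hence the almost everywhere stability of [4] cannot be deduced from a generic Slater condition. We know of no earlier result of either kind.

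We borrow several ideas. Functions with an interval of critical values go back to Whitney [19], and we use a product of Cantor sets as in Grinberg [11]. Failures of the Sard property are also known in Hilbert space [13] and, recently, for sub-Riemannian endpoint maps [14]. Pighin [15] and Christof and Hafemeyer [7] used the nonlinearity of the state equation to produce tracking problems with several solutions, and our large target in Section 4 is in the spirit of [15]. The second-order analysis on a switching surface in Section 5 follows Casas, D. Wachsmuth and G. Wachsmuth [6] and Christof and G. Wachsmuth [8]. The differentiability of a bang-bang control with respect to its switching function is studied in [18]. We prove the versions that we need.

Section 2 states the problem and recalls the stability concepts. Section 3 parametrizes a monotone function by a Cantor set. Convex control sets are treated in Section 4 and pointwise bounds in Section 5. The consequences for stability are drawn in Section 6.

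## 2 The control problem

Let $\Omega\subset\mathbb R^n$, $n\le3$, be open, bounded and convex, with boundary $\Gamma$. Let
$$Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$$
be uniformly elliptic, with $a_{ij}$ Lipschitz and $0\le a_0\in L^\infty(\Omega)$. The state $y_u\in H^2(\Omega)\cap H^1_0(\Omega)\subset C(\overline\Omega)$ solves
$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1}$$
We always assume that
$$\phi\in C^2(\mathbb R),\qquad \phi(0)=0,\qquad \phi'\ge0,\qquad \phi''\not\equiv0. \tag{2}$$
The problem is
$$(P_\delta)\qquad \text{minimize } J(u)=\int_\Omega L(x,y_u,u)\,dx\quad\text{subject to } u\in K,\ \ \|y_u\|_\infty\le\delta .$$
The set $K\subset L^\infty(\Omega)$ is nonempty, bounded, convex and weakly-$\star$ closed. The integrand is *admissible*: it is measurable in $x$, of class $C^1$ in $(y,u)$ and convex in $u$, and for bounded $(y,u)$ both $L$ and its derivatives in $(y,u)$ are dominated by a function in $L^1(\Omega)$.

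These hypotheses place us in the setting of [4], with constraint function $g(y)=|y|$. By [4, Theorem 1 and Proposition 5], there is a number $\delta_0$ such that $(P_\delta)$ is infeasible for $\delta<\delta_0$ and solvable for $\delta\ge\delta_0$. The value is nonincreasing and right-continuous on $[\delta_0,\infty)$.

**Definition 1** ([4]) *The problem $(P_\delta)$ is weakly stable on the left (right) if $\inf(P_{\delta'})\to\inf(P_\delta)$ as $\delta'\to\delta$ from the left (right). It is strongly stable on that side if the difference is $O(|\delta'-\delta|)$. A feasible control $u$ satisfies the Slater condition if there is $u_0\in K$ such that*
$$\|y_u+z\|_\infty<\delta,\quad\text{where } Az+\phi'(y_u)z=u_0-u,\ \ z|_\Gamma=0. \tag{3}$$

For $0\le d\in L^\infty(\Omega)$, we write $G_d$ both for the inverse of $A+d$ with Dirichlet conditions and for its kernel. We use the maximum principle and the interior $L^q$ and Schauder estimates without further comment.

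## 3 A parametrization of monotone functions

Let $\kappa=2/5$, and let $\mathcal C_1\subset[0,1]$ be the Cantor set of the numbers
$$r=(1-\kappa)\sum_{k\ge0}\beta_k(r)\kappa^k,\qquad \beta_k(r)\in\{0,1\}.$$
Looking at the first digit in which two points differ, we find
$$\beta_k(r)\ne\beta_k(r')\ \Longrightarrow\ |r-r'|\ge\kappa^k/5. \tag{4}$$
Put $\mathcal C=\mathcal C_1^3$ and
$$s(t)=\sum_{k\ge0}\sum_{i=1}^3 2^{-3k-i}\beta_k(t_i),\qquad t\in\mathcal C .$$

Let $I=[\delta_1,\delta_2]$ have length $\eta>0$, and let $f:I\to\mathbb R$ be nonincreasing and right-continuous. Set $D=f(\delta_1)-f(\delta_2)$ and
$$c_f=\frac{1+D}{\eta},\qquad \hat s(\delta)=\frac{f(\delta_1)-f(\delta)+c_f(\delta-\delta_1)}{1+2D}. \tag{5}$$
The function $\hat s$ is right-continuous and increases strictly from $0$ to $1$. We may therefore define
$$\ell(r)=\min\{\delta\in I:\hat s(\delta)\ge r\}\quad(0\le r\le1),\qquad \delta_t=\ell(s(t))\quad(t\in\mathcal C).$$

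**Proposition 1** *The map $s$ sends $\mathcal C$ onto $[0,1]$. The function $\ell$ is nondecreasing and $2\eta$-Lipschitz, and*
$$\ell(\hat s(\delta))=\delta,\qquad \hat s(\ell(r))\ge r. \tag{6}$$
*For all $t,t'\in\mathcal C$,*
$$|s(t)-s(t')|\le25|t-t'|^2,\qquad |\delta_t-\delta_{t'}|\le50\eta|t-t'|^2. \tag{7}$$

*Proof.* Every binary expansion occurs in the definition of $s$, so $s$ is onto. Let $k$ be the first index at which a digit of $t$ differs from that of $t'$. By (4),
$$|s(t)-s(t')|\le8^{-k}\le\kappa^{2k}\le25|t-t'|^2.$$
The assertions on $\ell$ follow from its definition and from $\hat s(\delta')-\hat s(\delta)\ge(\delta'-\delta)/(2\eta)$ for $\delta'>\delta$. ■

## 4 Convex control sets

**Theorem 1** *Under (2), there is an interval $I=[\delta_1,\delta_2]$, with $0<\delta_1<\delta_2$ depending only on $\Omega$, $A$ and $\phi$, that has the following property. Let $\nu\ge0$, and let $f:I\to\mathbb R$ be nonincreasing and right-continuous. Then there are a compact convex set $K\subset L^\infty(\Omega)$ and constants $y_d$, $C_0$ such that, for $L=\frac12(y-y_d)^2+\frac\nu2u^2$, we have $\delta_0=\delta_1$ and*
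$$\inf(P_\delta)=f(\min\{\delta,\delta_2\})+C_0\qquad\forall\delta\ge\delta_0 .$$

*Proof.* We choose controls whose levels and costs trace the graph of $f$, with its jumps filled in. We then use Jensen's inequality to show that their convex combinations do no better.

After changing the signs of $y$ and $u$ if necessary, we have $\phi''>0$ on some interval $[r_*-\epsilon,r_*+\epsilon]$ with $0<\epsilon\le1$. Fix a ball $B$ with $\overline B\subset\Omega$, and choose functions in $C_c^\infty(\Omega)$ as follows:

- $y^0=r_*$ on $B$, and $|y^0|\le|r_*|$ everywhere.
- The support of $\chi$ misses $\overline B\cup\operatorname{supp}y^0$. Moreover $\int\chi=0$, and $|\chi|\le1=\chi(x_0)$ for some point $x_0$.
- $e_0,\dots,e_3$ are nonzero and have disjoint supports in $B$. Moreover $|e_i|\le\epsilon$, $\int e_0>0$, and $\int e_i=0$ for $i\ge1$.

Let $\delta_1=|r_*|+1$ and $\delta_2=\delta_1+\eta$, where $\eta\le1$ will be fixed below. For $\theta=(\delta,t_0,t)\in[\delta_1,\delta_1+1]\times[-1,1]\times[0,1]^3$, put
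$$y^\theta=y^0+\delta\chi+\sum_{i=0}^3t_ie_i,\qquad u^\theta=Ay^\theta+\phi(y^\theta).$$
Both are Lipschitz functions of $\theta$ with values in $L^\infty(\Omega)$, and $\|y^\theta\|_\infty=y^\theta(x_0)=\delta$.

Take $y_d=-\Lambda$ with $\Lambda>0$. Write $R(y,u)=\frac12\|y\|_{L^2}^2+\frac\nu2\|u\|_{L^2}^2$ and $C_0=\frac12\Lambda^2|\Omega|+\Lambda\int y^0$. Then
$$J(u^\theta)=C_0+\Lambda t_0\int_\Omega e_0+R(y^\theta,u^\theta).$$
For $t\in\mathcal C$, let
$$j_t=f(\delta_1)+c_f(\delta_t-\delta_1)-(1+2D)s(t).$$
Proposition 1 gives
$$j_t\ge f(\delta_t),\qquad |j_t-j_{t'}|\le C_f|t-t'|^2 \tag{8}$$
for a constant $C_f$. Also, for each $\delta\in I$, any $t$ with $s(t)=\hat s(\delta)$ satisfies $(\delta_t,j_t)=(\delta,f(\delta))$.

Consider the compact set
$$\Theta=\{\theta=(\delta_t,t_0,t):\ t\in\mathcal C,\ |t_0|\le1,\ J(u^\theta)=C_0+j_t\}.$$
For large $\Lambda$, the intermediate value theorem in $t_0$ shows that every $t\in\mathcal C$ occurs in $\Theta$. Let $K$ be the closed convex hull of $\{u^\theta:\theta\in\Theta\}$ in $L^\infty(\Omega)$. It is compact, and $\inf(P_\delta)\le C_0+f(\min\{\delta,\delta_2\})$ for $\delta\ge\delta_1$.

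For the reverse inequality, write $u\in K$ as $\int u^\theta d\pi$, where $\pi$ is a probability measure on $\Theta$. Put
$$\hat y=\int y^\theta d\pi,\qquad \varrho=\int\phi(y^\theta)\,d\pi-\phi(\hat y),\qquad v=\iint\big(|t_0-t_0'|^2+|t-t'|^2\big)\,d\pi\,d\pi .$$
Below, $c$, $C$ and $d_1$ are positive constants that depend only on $\Omega$, $A$ and $\phi$. Since $u=A\hat y+\phi(\hat y)+\varrho$, we have $y_u=\hat y+z$, where $z=G_d\varrho$ for some $0\le d\le d_1$.

By Taylor's formula, $0\le\varrho\le Cv$ on $B$ and $\int_B\varrho\ge cv$. Outside $B$ the function $y^\theta$ depends only on $\delta_t$, so (7) gives $|\varrho|\le C\eta^2v$ there. Moreover $G_d(\varrho1_B)\ge G_{d_1}(\varrho1_B)$. The functions $G_{d_1}(x_0,\cdot)$ and $\int G_{d_1}(x,\cdot)\,dx$ have positive lower bounds on $B$. Hence, for small $\eta$,
$$z(x_0)\ge cv,\qquad \int_\Omega z\ge cv,\qquad\|z\|_\infty\le Cv. \tag{9}$$
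We fix $\eta$ so that, in addition, $50\eta\le c$.

Choose $t'\in\mathcal C$ with $\int|t-t'|^2d\pi\le v$. By (7) and (9),
$$\|y_u\|_\infty\ge\int\delta_t\,d\pi+z(x_0)\ge\delta_{t'}.$$
The form $R$ is quadratic and $(y^\theta,u^\theta)$ is Lipschitz in $\theta$. Therefore
$$R(y_u,u)\ge\int R(y^\theta,u^\theta)\,d\pi-C(1+\nu)v.$$
Together with (8) and (9), this yields
$$J(u)\ge C_0+j_{t'}+\big(c\Lambda-C(1+\nu)-C_f\big)v\ge C_0+f(\delta_{t'}),$$
provided $\Lambda$ was chosen large enough. If $u$ is feasible for $(P_\delta)$, then $\delta\ge\delta_{t'}\ge\delta_1$, and so $J(u)\ge C_0+f(\min\{\delta,\delta_2\})$. ■

## 5 Pointwise bounds on the control

This section is devoted to our main result.

**Theorem 2** *Let $n=3$ and $A=-\Delta$, and assume (2). There are an interval $I=[\delta_1,\delta_2]$ with $0<\delta_1<\delta_2$, an open set $\omega\subset\Omega$, a number $H>0$ and an admissible integrand $L_0(x,y)$, all depending only on $\Omega$ and $\phi$, with the following property. For every nonincreasing right-continuous $f:I\to\mathbb R$ there are $\alpha\in L^\infty(\Omega)$, $c_1>0$ and $c_2\in\mathbb R$ such that, for*
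$$K=\{\alpha+h:\ 0\le h\le H1_\omega\},\qquad L=c_1L_0+c_2,$$
*and for every $\delta\in I$:*

1. *$(P_\delta)$ is feasible and $\inf(P_\delta)=f(\delta)-c_f\delta$, with $c_f$ as in (5);*
2. *no solution of $(P_\delta)$ satisfies the Slater condition.*

The proof occupies five propositions. We first construct bang-bang controls whose states have one positive and one negative peak. They depend on the level and on a point $x$, the intended position of the positive peak. We then modify the source near that peak so that, for parameters indexed by $\mathcal C$, the peak is at $x$ and has height $\delta_t$. Finally, the cost reads the digits of $t$ from the state.

The kernel $G_d$ is symmetric, and $0<G_d(x,x')\le1/(4\pi|x-x'|)$. Off the diagonal it is continuous together with its first derivatives. We also need the following fact.

**(G)** *If $d_k\to d$ boundedly and almost everywhere, then $G_{d_k}-G_d\to0$ uniformly. The first derivatives converge locally uniformly off the diagonal.*

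Indeed, $G_{d_k}(\cdot,x')-G_d(\cdot,x')=G_{d_k}[(d-d_k)G_d(\cdot,x')]$. The $L^2$ norm of the bracket is at most $\|d-d_k\|_{L^{10}}\|G_d(\cdot,x')\|_{L^{5/2}}$. Interior estimates then give the convergence of the derivatives.

**Proposition 2** *There are distinct points $x_+,x_-,\zeta_1,\dots,\zeta_4,\xi_1,\xi_2,\xi_3\in\Omega$, numbers $\bar\delta,\bar\lambda>0$ and a function $\bar y\in C_c^\infty(\Omega)$ such that, with $G=G_{\phi'(\bar y)}$ and $\bar p=G(\cdot,x_+)-\bar\lambda G(\cdot,x_-)$, the following hold.*

*(a) $\bar y(x_\pm)=\pm\bar\delta$, $|\bar y|<\bar\delta$ elsewhere, and both extrema are nondegenerate.*

*(b) $\bar p(\zeta_j)=0$ and $\nabla\bar p(\zeta_j)\ne0$ for each $j$.*

*(c) Let $E$ be the three-dimensional space of the functions $w^m=\sum_jm_jG(\cdot,\zeta_j)$, $m\in\mathbb R^4$, that vanish at $x_-$. The maps $w\mapsto\nabla w(x_+)$ and $w\mapsto(w(\xi_i))_i$ are injective on $E$.*

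*(d) With $\Pi=D^2\bar y(x_-)^{-1}$, the form*
$$N(w)=\int_\Omega\bar p\,\phi''(\bar y)w^2dx-\bar\lambda\,\Pi\nabla w(x_-)\cdot\nabla w(x_-)$$
*is positive definite on $E$.*

*Proof.* We begin with the constant potential $d_0=\inf\phi'$ in place of $\phi'(\bar y)$. Take any $x_+\ne x_-$. Let $\bar\lambda>0$ be a regular value of $G_{d_0}(\cdot,x_+)/G_{d_0}(\cdot,x_-)$. Then $p=G_{d_0}(\cdot,x_+)-\bar\lambda G_{d_0}(\cdot,x_-)$ has nonzero gradient on its zero set $\Sigma\subset\Omega$.

We claim that the vectors $(G_{d_0}(x_+,\zeta),\nabla_xG_{d_0}(x_+,\zeta))$, $\zeta\in\Sigma$, span $\mathbb R^4$. Otherwise some nontrivial linear combination $q(\zeta)$ of their components vanishes on $\Sigma$. It solves $-\Delta q+d_0q=0$ in $\Omega\setminus\{x_+\}$ and vanishes on $\Gamma$. The maximum principle gives $q=0$ in the nonempty open set $\{p<0\}$. By analyticity $q\equiv0$, which contradicts its singularity at $x_+$.

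Choose $\zeta_1,\dots,\zeta_4\in\Sigma$ whose vectors form a basis. Since $w^m(x_+)=\bar\lambda w^m(x_-)$, the first map in (c) is injective. Next fix $r_*$ with $\phi''(r_*)\ne0$. By analyticity, no nonzero element of $E$ vanishes identically on the nonempty open set $\{\phi''(r_*)p>0\}\setminus\{x_\pm\}$. We can therefore choose $\xi_1,\xi_2,\xi_3$ in this set so that the second map is injective.

From now on $x_\pm$, $\xi_i$ and $\bar\lambda$ stay fixed. Call a pair $(d,e)$ of bounded functions, with $d\ge0$, *good* if (b) and (c) hold for the potential $d$ and suitable points $\zeta_j$, and if $\int p\,e\,w^2$ is positive definite on $E$. Here $p$ and $E$ are formed with $G_d$.

Suppose $d_k\to d$ boundedly and almost everywhere. By (G), the regular zeros $\zeta_j$ are limits of regular zeros $\zeta_j^k$ of the corresponding functions $p_k$. Also $G_{d_k}(\cdot,\zeta^k_j)\to G_d(\cdot,\zeta_j)$ in $L^2(\Omega)$, and in $C^1$ near $x_\pm$ and the $\xi_i$. Thus (b) and (c) persist for large $k$. If $e_k\to e$ in the same sense, the quadratic forms converge, so goodness persists too.

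Let $(d,e)$ equal $(\phi'(r_*),\phi''(r_*))$ on $\bigcup_iB(\xi_i,\epsilon)$ and $(d_0,0)$ elsewhere. As $\epsilon\to0$, the form $|B(0,\epsilon)|^{-1}\int p\,e\,w^2$ tends to
$$\sum_i\phi''(r_*)\,p(\xi_i)\,w(\xi_i)^2,$$
computed for the potential $d_0$. This limit is positive definite, so the pair is good for some $\epsilon$.

A minimizer $r_k$ of $\phi'(r)+k^{-1}\sqrt{1+r^2}$ satisfies $(\phi'(r_k),\phi''(r_k))\to(d_0,0)$. Let $y_*$ equal $r_*$ on the three balls and $r_k$ elsewhere. For a large $k$, the pair $(\phi'(y_*),\phi''(y_*))$ is good.

Finally fix $\bar\delta>\|y_*\|_\infty$. By smoothing $y_*$ and inserting narrow peaks at $x_\pm$, we obtain functions $y_l\in C_c^\infty(\Omega)$ that satisfy (a), converge to $y_*$ almost everywhere, and have $D^2y_l(x_-)^{-1}\to0$. The second term of $N$ then tends to zero. We take $\bar y=y_l$ with $l$ large. ■

Fix $\rho_0>0$ so that the closed balls of radius $\rho_0$ around $x_\pm$ and the $\xi_i$ are disjoint, lie in $\Omega$ and miss the $\zeta_j$. We also require $D^2\bar y>0$ on the ball around $x_-$. Let $U$ be the union of these five closed balls, and set $X=L^2(\Omega)\cap C^1(U)$. The form $N$ is continuous on $X$. The map $\zeta\mapsto G(\cdot,\zeta)\in X$ is continuous on $\Omega\setminus U$.

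Around $\zeta_j$ we use orthonormal coordinates $(x',x_3)$ centred at $\zeta_j$, with third axis along $\nabla\bar p(\zeta_j)$. Put
$$O_j=\{|x'|<\epsilon,\ |x_3|<\epsilon\},\qquad O=\bigcup_jO_j.$$
For small $\epsilon$, these cylinders have disjoint closures in $\Omega\setminus U$. Moreover, every $q$ near $\bar p$ in $C^1(\overline O)$ has $\partial_3q>0$, and its zero set in $\overline O_j$ is a graph $x_3=\gamma_q(x')$ with $|\gamma_q|<\epsilon$. For $H>0$, define a function $h_q$ and a measure $\sigma_q$ by
$$h_q=H1_{O\cap\{q<0\}},\qquad \int\psi\,d\sigma_q=H\sum_j\int_{|x'|<\epsilon}\frac{\psi}{\partial_3q}(x',\gamma_q(x'))\,dx' .$$
Write $\bar h=h_{\bar p}$ and $\sigma=\sigma_{\bar p}$. For $v\in L^2(\sigma)$, let
$$w_v=G(v\sigma),\qquad Q(v)=\int v^2d\sigma-N(w_v).$$
We use the subspaces
$$V=\{v:w_v(x_-)=0\},\quad V_1=\{v\in V:\nabla w_v(x_+)=0\},\quad V_2=\{v\in V:w_v(\xi_i)=0\ \forall i\}.$$

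**Proposition 3** *The numbers $\epsilon$ and $H$ can be chosen so that:*

*(a) $Q$ is positive definite on $V_1$ and on $V_2$;*

*(b) $v\mapsto\nabla w_v(x_+)$ maps $V$ onto $\mathbb R^3$;*

*(c) $Q(v)<0$ for every nonzero $v\in V$ that is $Q$-orthogonal to $V_1$.*

*Proof.* Choose $\Lambda$ so large that
$$\sum_j\frac{m_j^2\,|\nabla\bar p(\zeta_j)|}{\pi\Lambda}<N(w^m)\qquad\text{for all nonzero }w^m\in E.$$
Set $H=\Lambda/\epsilon^2$ and let $\epsilon\to0$. Then $\sigma(O_j)\to\pi\Lambda/|\nabla\bar p(\zeta_j)|$. With $m_j=\int_{O_j}v\,d\sigma$, we also have
$$\|w_v-w^m\|_X\le o(1)\|v\|_{L^2(\sigma)} .$$
If $v\in V_1\cup V_2$, Proposition 2(c) gives $|m|\le o(1)\|v\|_{L^2(\sigma)}$. Hence $|N(w_v)|\le o(1)\|v\|^2_{L^2(\sigma)}$, which proves (a).

Let $V_-$ be the three-dimensional space of those $v\in V$ that are constant on each $O_j$. For such $v$ we have $\int v^2d\sigma=\sum_jm_j^2/\sigma(O_j)$ and $w^m(x_-)=o(1)|m|$. So $Q$ is negative definite on $V_-$ for small $\epsilon$.

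The codimension of $V_1$ in $V$ is at most three. It follows that $V=V_-\oplus V_1$, which gives (b). If $v=v_-+v_1$ is $Q$-orthogonal to $V_1$, then $Q(v)=Q(v_-)-Q(v_1)$, which gives (c). ■

We fix these $\epsilon$ and $H$, and put $\alpha_0=-\Delta\bar y+\phi(\bar y)-\bar h$. Let $\mathcal P$ be the space of continuous functions vanishing outside $B(x_+,\rho_0)$, with the maximum norm. For $b\in\mathcal P$ consider
$$-\Delta Y+\phi(Y-b)=\alpha_0+h\ \text{ in }\Omega,\qquad Y=0\ \text{ on }\Gamma. \tag{10}$$
When $b\in C^{1,1}$, this says that $Y-b$ is the state of the control $\alpha_0+\Delta b+h$.

Let $\mathcal Y=C(\overline\Omega)\cap C^1(U)\cap C^2(\overline B(x_-,\rho_0/2))$. Every $Y$ near $\bar y$ in $\mathcal Y$ has a unique minimum point $z(Y)$. Both $z(Y)$ and $\min Y$ are $C^1$ functions of $Y$. The derivative of $\min Y$ is $w\mapsto w(z(Y))$, and $z'(\bar y)w=-\Pi\nabla w(x_-)$.

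Given $\theta=(x,\delta,b)\in\mathbb R^3\times\mathbb R\times\mathcal P$, we look for $(Y,\lambda)$ satisfying (10) and
$$h=h_p,\qquad p=G_{\phi'(Y-b)}(\cdot,x)-\lambda\,G_{\phi'(Y-b)}(\cdot,z(Y)),\qquad\min Y=-\delta. \tag{11}$$
For $\bar\theta=(x_+,\bar\delta,0)$, a solution is $(\bar y,\bar\lambda)$.

**Proposition 4** *On a convex neighbourhood $\mathcal N$ of $\bar\theta$, the system (10)–(11) has a $C^1$ branch of solutions $(Y_\theta,\lambda_\theta)\in\mathcal Y\times(0,\infty)$ through $(\bar y,\bar\lambda)$. Put*
$$S(\theta)=Y_\theta(x),\qquad T(\theta)=\big((Y_\theta-\bar y)(\xi_i)\big)_{i=1}^3.$$
*Then:*

*(a) $\|Y_\theta-Y_{\theta'}\|_{\mathcal Y}\le C(|x-x'|+|\delta-\delta'|+\|b-b'\|_{L^4})$.*

*(b) $\partial_xT(\bar\theta)$ is invertible.*

*(c) $\partial_xS=\nabla Y_\theta(x)$ and $\partial_\delta S=-\lambda_\theta$.*

*(d) If $b$ ranges over $C^1$ functions, with the $C^1$ norm, then $Y_\theta\in C^2(\overline B(x_+,\rho_0/2))$ and the second derivatives of $S$ in $(x,\delta)$ depend continuously on $\theta$. The matrix $\partial_x^2S(\bar\theta)-D^2\bar y(x_+)$ is positive definite.*

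*Proof.* With $p$ given by (11), the system reads $\Phi=0$, where
$$\Phi(Y,\lambda,\theta)=\big(Y-G_0[\alpha_0+h_p-\phi(Y-b)],\ \min Y+\delta\big)\in\mathcal Y\times\mathbb R .$$
We check in three steps that $\Phi$ is of class $C^1$.

First, $\phi(Y-b)$ is a $C^1$ function of $(Y,b)$ with values in $C(\overline\Omega)\cap C^1(\overline B(x_-,\rho_0))$. The operator $G_0$ maps this space compactly into $\mathcal Y$. Likewise, $d=\phi'(Y-b)$ is $C^1$ with values in $C(\overline\Omega)$.

Second, the space $\mathcal W=\{w\in H_0^1:\Delta w\in L^4\}$ embeds in $C(\overline\Omega)\cap C^{1,1/4}_{\rm loc}(\Omega)$. So evaluation at $x$ is a $C^1$ function of $x$ with values in $\mathcal W^*$. Applying the transpose of $(-\Delta+d)^{-1}:L^4\to\mathcal W$, we see that $(d,x)\mapsto g=G_d(\cdot,x)$ is $C^1$ with values in $L^{4/3}$.

For $x$ near $x_\pm$ we have $\Delta g=dg$ near $\overline O$. There $g$ is a Newtonian potential of $-dg$ plus a harmonic function. Using this representation twice shows that the map is $C^1$ with values in $L^{12}$ near $\overline O$, and then with values in $C^1(\overline O)$. Thus $p\in C^1(\overline O)$ is a $C^1$ function of $(Y,\lambda,\theta)$.

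Third, by the implicit function theorem, $q\mapsto\gamma_q$ is $C^1$ into the continuous functions on the closed discs, with derivative $-\dot q/\partial_3q$. We have
$$G_0h_q(\xi)=H\sum_j\int_{|x'|<\epsilon}\int_{-\epsilon}^{\gamma_q(x')}G_0(\xi,(x',x_3))\,dx_3\,dx' .$$
The kernel is bounded by $1/|\xi'-x'|$ and is uniformly continuous away from the diagonal. Hence
$$\sup_\xi\int_{|x'|<\epsilon}\ \sup_{|x_3-\tilde x_3|\le r}\big|G_0(\xi,(x',x_3))-G_0(\xi,(x',\tilde x_3))\big|\,dx'\longrightarrow0\quad\text{as }r\to0 .$$
The kernel is also smooth for $\xi\in U$. It follows that $q\mapsto G_0h_q\in\mathcal Y$ is $C^1$, with derivative $\dot q\mapsto-G_0(\dot q\,\sigma_q)$. This derivative is bounded for the norm of $C(\overline O)$, so it is compact on $C^1(\overline O)$.

Thus $\Phi$ is $C^1$, and $\partial_{(Y,\lambda)}\Phi$ is a compact perturbation of the identity.

Suppose that $(w,\dot\lambda)$ solves the linearized system at the base point for the variation $(\dot x,0,0)$ of $\theta$. The variation of $p$ is
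$$\dot p=-G[\phi''(\bar y)\bar pw]+\dot x\cdot\nabla_2G(\cdot,x_+)-\dot\lambda G(\cdot,x_-)+\bar\lambda\,\Pi\nabla w(x_-)\cdot\nabla_2G(\cdot,x_-),$$
where $\nabla_2$ acts on the pole. The linearized equations say that $w=w_v$ with $v=-\dot p$, and that $v\in V$. Integrating $\dot p$ against $v'\sigma$, we obtain
$$Q(v,v')=-\dot x\cdot\nabla w_{v'}(x_+)+\dot\lambda\,w_{v'}(x_-)\qquad\forall v'\in L^2(\sigma). \tag{12}$$
In particular, $v$ is $Q$-orthogonal to $V_1$.

If $\dot x=0$, then $Q(v)=0$. Proposition 3(c) gives $v=0$, and then $w=0$ and $\dot\lambda=0$. So $\partial_{(Y,\lambda)}\Phi$ is invertible, and the implicit function theorem provides the branch.

If $\dot x\neq0$, then $v\ne0$ by (12) and Proposition 3(b). Therefore
$$\dot x\cdot\nabla w(x_+)=-Q(v)>0. \tag{13}$$
By Proposition 3(a) we get $v\notin V_2$, which proves (b).

The derivative $\partial_b\Phi\,\dot b$ consists of the terms $-G_0[d\,\dot b]$ and $G_0(\dot p\,\sigma_p)$, where now $\dot p=G_d[\phi''(Y-b)\,p\,\dot b]$. The function $\dot b$ vanishes near $\overline O$ and on $B(x_-,\rho_0)$. So both terms are bounded in $\mathcal Y$ by $C\|\dot b\|_{L^4}$, uniformly near the base point. This proves (a).

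At any $\theta\in\mathcal N$, the derivative of $Y_\theta$ in a direction $(\dot x,\dot\delta,0)$ has the form $w=-G_d(\dot p\,\sigma_p)$. It satisfies $w(z)=-\dot\delta$, where $z=z(Y_\theta)$. Since $\sigma_p$ is carried by $\{p=0\}$,
$$w(x)-\lambda_\theta w(z)=-\int p\,\dot p\,d\sigma_p=0.$$
This gives (c).

The continuity in (d) follows from Schauder estimates for (10) in $B(x_+,\rho_0)$ and from (c). Finally, $\partial_x^2S(\bar\theta)\dot x=D^2\bar y(x_+)\dot x+\nabla w(x_+)$, so (13) gives the last assertion. ■

Write $p_\theta$ and $h_\theta$ for the functions in (11) along the branch. The next result is a strict minimality property of $h_\theta$ when the three values $Y(\xi_i)$ are prescribed.

**Proposition 5** *There is $\epsilon'>0$ such that, after shrinking $\mathcal N$, the following holds for $\omega=O\cap\{|\bar p|<\epsilon'\}$ and*
$$\mathcal H=\{h:\ 0\le h\le H\text{ in }\omega,\ h=\bar h\text{ outside }\omega\}.$$
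*For each $\theta=(x,\delta,b)\in\mathcal N$ we have $h_\theta\in\mathcal H$. If $h\in\mathcal H$ and the solution $Y$ of (10) satisfies*
$$Y(\xi_i)=Y_\theta(\xi_i)\ \ \forall i,\qquad Y\ge-\delta\ \text{ in }B(x_-,\rho_0),\qquad Y(x)\le Y_\theta(x), \tag{14}$$
*then $h=h_\theta$.*

*Proof.* Once $\epsilon'$ is fixed, the continuity of $p_\theta$ gives $h_\theta\in\mathcal H$ for $\theta$ near $\bar\theta$.

Suppose the second assertion fails for every $\epsilon'$ and every neighbourhood. Then there are $\theta_k=(x_k,\delta^k,b_k)\to\bar\theta$ and functions $h_k\ne h_{\theta_k}$, with $0\le h_k\le H1_O$ and $h_k\to\bar h$ in $L^2$, whose solutions $Y_k$ satisfy (14). Abbreviate $p_k=p_{\theta_k}$, $\lambda_k=\lambda_{\theta_k}$ and $z_k=z(Y_{\theta_k})$. Set
$$r_k=\|h_k-h_{\theta_k}\|_{L^1}\to0,\qquad\mu_k=\frac{h_k-h_{\theta_k}}{r_k},\qquad w_k=\frac{Y_k-Y_{\theta_k}}{r_k}.$$
Along a subsequence, $\mu_k\to\mu$ weakly-$\star$ as measures on $\overline O$. We have $w_k=G_{d_k}\mu_k$ with $d_k\to\phi'(\bar y)$ uniformly. By (G) and the continuity of $\zeta\mapsto G(\cdot,\zeta)\in X$, it follows that $w_k\to w=G\mu$ in $X$.

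Taylor's formula gives
$$-\Delta w_k+\phi'(Y_{\theta_k}-b_k)w_k=\mu_k-\frac{r_k}2e_kw_k^2,$$
where $e_k\to\phi''(\bar y)$ uniformly. Hence
$$w_k(x_k)-\lambda_kw_k(z_k)=\int p_k\mu_k-\frac{r_k}2\int p_ke_kw_k^2 .$$
By (14), $w_k(x_k)\le0$. Evaluating the inequality $Y_k\ge-\delta^k$ at the point $z_k-r_k\Pi\nabla w(x_-)$, we get
$$w_k(z_k)\ge\frac{r_k}2\,\Pi\nabla w(x_-)\cdot\nabla w(x_-)+o(r_k).$$
The functions $p_k$ converge to $\bar p$ in $L^1$ and are uniformly bounded outside $U$. We conclude that
$$\limsup_k\frac1{r_k}\int p_k\mu_k\le\frac12N(w). \tag{15}$$

Let $\psi\in C^1(\overline O)$ and $q_k=p_k+r_k\psi$. The function $h_{q_k}$ minimizes $\int q_kh$ over $0\le h\le H1_O$. Therefore
$$\int q_k(h_k-h_{p_k})\ge\int q_k(h_{q_k}-h_{p_k})=-\frac{r_k^2}2\int\psi^2d\sigma+o(r_k^2).$$
To see the equality, integrate along the lines parallel to the $x_3$-axis. On each line the zeros of $p_k$ and $q_k$ are at distance $r_k|\psi|/\partial_3\bar p+o(r_k)$. Between them the integrand is $-H|q_k|$, and $\partial_3q_k=\partial_3\bar p+o(1)$.

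Dividing by $r_k^2$ and using (15), we obtain
$$-\int\psi\,d\mu-\frac12\int\psi^2d\sigma\le\frac12N(w)\qquad\forall\psi\in C^1(\overline O).$$
Consequently $\mu=v\sigma$ with $v\in L^2(\sigma)$ and $Q(v)\le0$.

Passing to the limit in (14) gives $w(\xi_i)=0$ and $w(x_+)\le0\le w(x_-)$. Also $w(x_+)=\bar\lambda w(x_-)$, because $\bar p$ vanishes on the support of $\sigma$. Thus $v\in V_2$, and Proposition 3(a) gives $v=0$. The right-hand side of (15) is therefore zero.

On the other hand, $p_k\mu_k=|p_k||\mu_k|$, $\|\mu_k\|_{L^1}=1$ and $|\mu_k|\le H/r_k$. Moreover $|O\cap\{|p_k|\le r\}|\le Cr$ for all $r>0$, uniformly in $k$. For a small fixed $c>0$, at least half of the mass of $|\mu_k|$ thus lies where $|p_k|\ge cr_k$. Hence $\int p_k\mu_k\ge cr_k/2$, which contradicts (15). ■

We now choose $b$. For a small $\rho>0$, let
$$\eta=\rho^7,\qquad I=[\bar\delta,\bar\delta+\eta].$$
Given $f$ on $I$, define $\delta_t$ as in Section 3. On the cube $\mathcal Q=[-2,3]^3$, put
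$$F(\tau)=\min_{t\in\mathcal C}\big(\delta_t+2000\,\eta\,|\tau-t|^2\big).$$
From (7) and $|t-t'|^2\le2|\tau-t|^2+2|\tau-t'|^2$ we obtain
$$|F(\tau)-\delta_t|\le2000\,\eta\,|\tau-t|^2\qquad\forall\tau\in\mathcal Q,\ t\in\mathcal C. \tag{16}$$
In particular, $F(t)=\delta_t$ on $\mathcal C$.

**Proposition 6** *If $\rho$ is small enough, independently of $f$, there are a function $b\in C^{1,1}$ vanishing outside $B(x_+,\rho)$ and points $x_\tau$, $\tau\in\mathcal Q$, such that $\theta_\tau=(x_\tau,F(\tau),b)\in\mathcal N$, $T(\theta_\tau)=\rho^3\tau$, and*
$$b(x_\tau)\le S(\theta_\tau)-F(\tau)\qquad\forall\tau\in\mathcal Q, \tag{17}$$
$$\|Y_{\theta_t}-b\|_\infty\le\delta_t\qquad\forall t\in\mathcal C. \tag{18}$$
*The norm $\|D^2b\|_\infty$ is bounded independently of $f$.*

*Proof.* Write $B_\rho=B(x_+,\rho)$. Let $\mathcal B$ be the set of $C^{1,1}$ functions that vanish outside $B_\rho$ and satisfy $\|D^2b\|_\infty\le M$. It is convex and compact in $C^1$.

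The number $M$ will be chosen below, and the constants $C$, $c$ do not depend on it. The symbol $o(\cdot)$ refers to $\rho\to0$ with $M$ fixed, uniformly in $f$, $b\in\mathcal B$ and $\tau$. For $b\in\mathcal B$ we have $\|b\|_{C^1}=o(1)$ and $\|b\|_{L^4}\le CM\rho^{11/4}$.

By Proposition 4(b), the equation $T(x_\tau,F(\tau),b)=\rho^3\tau$ determines a point $x_\tau$ near $x_+$, which depends continuously on $(\tau,b)$. We have $|x_\tau-x_+|\le C|T(x_\tau,\bar\delta,0)|$. So Proposition 4(a) gives
$$|x_\tau-x_+|+\|Y_{\theta_\tau}-\bar y\|_{\mathcal Y}=o(\rho^2). \tag{19}$$

For $b\in\mathcal B$, form $x_\tau$ and $\theta_\tau$ with this $b$. Let $\mathcal T(b)$ be the set of all $b'\in\mathcal B$ such that
$$b'(x_\tau)\le S(\theta_\tau)-F(\tau)\ \ \forall\tau\in\mathcal Q,\qquad\|Y_{\theta_t}-b'\|_\infty\le\delta_t\ \ \forall t\in\mathcal C .$$
The map $\mathcal T$ has convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [10], such a map of a compact convex set into itself has a fixed point if its values are nonempty. It remains to construct an element of $\mathcal T(b)$.

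Proposition 4(a) and (16) give
$$\rho^3|\tau-t|\le C|x_\tau-x_t|+C\rho^7|\tau-t|\qquad\forall\tau\in\mathcal Q,\ t\in\mathcal C.$$
We absorb the last term and use (16) again to get
$$|F(\tau)-\delta_t|\le C_1\rho\,|x_\tau-x_t|^2. \tag{20}$$
Let $\mathcal A$ be the compact set $\{x_t:t\in\mathcal C\}$. We use two results from [17, Chapter VI, Theorems 4 and 2].

- A function on a closed set with $|w|\le\gamma$ and $|w(x)-w(x')|\le\gamma|x-x'|^2$ has a $C^{1,1}$ extension whose gradient vanishes on the set and whose second derivatives are bounded by $C\gamma$.
- There is a function $\tilde d$ comparable to the distance from the set, smooth off the set, with $|D^k\tilde d|\le C_k\tilde d^{1-k}$.

The constants depend only on the dimension. By (20), the first result applies to the values $\delta_t-\bar\delta$ at the points $x_t$. Add to the extension the function $\bar\delta+C\rho\,\tilde d^2$, with $C$ large. We obtain $W\in C^{1,1}$ satisfying
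$$W(x_t)=\delta_t,\qquad\nabla W(x_t)=0,\qquad|D^2W|\le C\rho .$$
Moreover $W(x)\ge\delta_t+C_1\rho|x-x_t|^2$ whenever $x_t$ is a point of $\mathcal A$ nearest to $x$. By (20), it follows that $W(x_\tau)\ge F(\tau)$ for every $\tau\in\mathcal Q$. On $B_\rho$ we have $|\nabla W|\le C\rho^2$ and $|W-\bar\delta|\le C\rho^3$.

Define
$$\tilde b(x)=S(x,W(x),b)-W(x),\qquad x\in B_\rho .$$
The function $S-\delta$ decreases in $\delta$, so
$$\tilde b(x_\tau)\le S(\theta_\tau)-F(\tau). \tag{21}$$
By Proposition 4(c), the function $\tilde b-Y_{\theta_t}+\delta_t$ and its gradient vanish at $x_t$. By Proposition 4(d), almost everywhere in $B_\rho$,
$$D^2\tilde b=\partial_x^2S(\bar\theta)+o(1),\qquad D^2Y_{\theta_t}=D^2\bar y(x_+)+o(1).$$
That function is therefore convex for small $\rho$, and
$$Y_{\theta_t}-\delta_t\le\tilde b\quad\text{in }B_\rho. \tag{22}$$

Take a cutoff $\chi\in C_c^\infty(B_\rho)$ with $0\le\chi\le1$, $\chi=1$ on $B_{\rho/2}$, and $|D^k\chi|\le C\rho^{-k}$ for $k\le2$. Set $b'=\chi\tilde b$. By (19), both $\tilde b(x_t)$ and $\nabla\tilde b(x_t)$ are $o(\rho^2)$. Thus, for small $\rho$, we have $|D^k\tilde b|\le C\rho^{2-k}$ in $B_\rho$ for $k\le2$. It follows that $\|D^2b'\|_\infty\le C_2$, with $C_2$ independent of $M$. We take $M=C_2$, so that $b'\in\mathcal B$.

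By (19), $x_\tau\in B_{\rho/2}$, so (21) holds for $b'$. Outside $B_{\rho/2}$, Proposition 2(a) and (19) give
$$Y_{\theta_t}-\delta_t\le-c\rho^2+o(\rho^2)<0.$$
Together with (22), this yields $Y_{\theta_t}-b'\le\delta_t$ everywhere. Finally, $Y_{\theta_t}-b'$ is positive in $B_\rho$, and elsewhere it equals $Y_{\theta_t}\ge-\delta_t$. Hence $b'\in\mathcal T(b)$. ■

*Proof of Theorem 2.* Fix $\rho$ and $b$ as in Proposition 6, and set
$$\alpha=\alpha_0+\Delta b+\bar h1_{\Omega\setminus\omega}.$$
Then $K=\alpha_0+\Delta b+\mathcal H$. For $u\in K$, put
$$\tau(u)=\rho^{-3}\big((y_u-\bar y)(\xi_i)\big)_{i=1}^3.$$
The control $u_\tau=\alpha_0+\Delta b+h_{\theta_\tau}$ belongs to $K$ and has state $Y_{\theta_\tau}-b$. This state takes the value $-F(\tau)$, and $\tau(u_\tau)=\tau$. By (18), $\|y_{u_t}\|_\infty=\delta_t$ for $t\in\mathcal C$.

Suppose that $u\in K$, $\tau=\tau(u)\in\mathcal Q$ and $\|y_u\|_\infty\le F(\tau)$. By (17), the function $Y=y_u+b$ satisfies (14) for $\theta_\tau$. Proposition 5 gives $u=u_\tau$. We have proved that
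$$\tau(u)\in\mathcal Q\ \Longrightarrow\ \|y_u\|_\infty\ge F(\tau(u)),\ \text{ with equality only if }u=u_{\tau(u)}. \tag{23}$$

We next define the cost. By (4), there are smooth functions $\psi_k:\mathbb R\to[0,1]$ with $|\psi_k'|\le C\kappa^{-k}$ and
$$\psi_k(r')=\beta_k(r)\quad\text{whenever }r\in\mathcal C_1,\ |r'-r|\le\kappa^k/15 .$$
Let $\psi:\mathbb R\to[0,2]$ be smooth, equal to $0$ on $[-\frac12,\frac32]$ and equal to $2$ outside $[-1,2]$.

The sets $K$ are bounded in $L^\infty(\Omega)$ independently of $f$, so all the states are equicontinuous. We can therefore choose punctured balls $B_{ik}\subset\Omega$ centred at $\xi_i$, independent of $f$ and with radii tending to zero, such that
$$\big|\rho^{-3}(y_u-\bar y)(x)-\tau_i(u)\big|\le\kappa^k/30\qquad\forall x\in B_{ik},\ u\in K.$$
Define
$$L_0(x,y)=\sum_{i=1}^3\left[\frac{1_{B_{i0}}(x)}{|B_{i0}|}\,\psi\Big(\frac{y-\bar y(x)}{\rho^3}\Big)-\sum_{k\ge0}2^{-3k-i}\,\frac{1_{B_{ik}}(x)}{|B_{ik}|}\,\psi_k\Big(\frac{y-\bar y(x)}{\rho^3}\Big)\right].$$
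For each $x$ the sum is finite. Since $\sum_k(8\kappa)^{-k}<\infty$, the integrand is admissible.

Put $\Psi(u)=-\int_\Omega L_0(x,y_u)\,dx$. Then $\Psi\le1$, and $\Psi(u)<0$ if $\tau(u)\notin\mathcal Q$. For $t\in\mathcal C$ we have
$$\Psi(u_t)=s(t),\qquad\Psi(u)\le s(t)+900\,|\tau(u)-t|^2\quad\forall u\in K. \tag{24}$$
Indeed, the terms of index $k$ reproduce the digits of $t$ as long as $|\tau(u)-t|\le\kappa^k/30$. If $k$ is the first index at which this fails, the remaining terms contribute at most $8^{-k}\le\kappa^{2k}\le900|\tau(u)-t|^2$.

Let $\delta\in I$. If $s(t)=\hat s(\delta)$, then $\delta_t=\delta$. So $u_t$ is feasible for $(P_\delta)$, and $\Psi(u_t)=\hat s(\delta)$.

Conversely, let $u$ be feasible with $\Psi(u)\ge\hat s(\delta)$. Then $\tau=\tau(u)\in\mathcal Q$. Choose $t$ attaining the minimum that defines $F(\tau)$. By Proposition 1, (24) and (23),
$$\delta\le\ell(\Psi(u))\le\delta_t+1800\,\eta|\tau-t|^2\le\delta_t+2000\,\eta|\tau-t|^2=F(\tau)\le\|y_u\|_\infty\le\delta .$$
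Equality holds throughout. Hence $\tau=t$, $u=u_t$ and $\delta_t=\delta$. Also $\ell(\Psi(u))=\delta$, so (6) gives $\Psi(u)\le\hat s(\delta)$.

Thus the maximum of $\Psi$ over the feasible set is $\hat s(\delta)$, and every maximizer is some $u_t$ with $\delta_t=\delta$. Take
$$c_1=1+2D,\qquad c_2=\frac{f(\delta_1)-c_f\delta_1}{|\Omega|}.$$
Assertion 1 now follows from (5).

Finally, let $u_t$ be a solution of $(P_\delta)$. By (17) and (18), its state equals $\delta$ at $x_t$. It equals $-\delta$ at $z_t=z(Y_{\theta_t})$. For any $u_0\in K$, the linearized state $z$ in (3) satisfies
$$z(x_t)-\lambda_{\theta_t}z(z_t)=\int_\Omega p_{\theta_t}(u_0-u_t)\,dx\ge0,$$
by (11). Condition (3) would require $z(x_t)<0<z(z_t)$, which is impossible. This proves assertion 2. ■

## 6 The unstable levels

Adding an affine function to the value does not affect any of the four stability properties in Definition 1. The two theorems therefore show that the exceptional sets in [4, Proposition 1] cannot be made smaller in general.

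**Corollary 1** *Consider the class of problems in Theorem 1 or the class in Theorem 2, with its interval $I$.*

1. *For every countable set $Z\subset(\delta_1,\delta_2)$, there is a problem in the class for which $Z$ is exactly the set of levels in $(\delta_1,\delta_2)$ where weak stability on the left fails.*
2. *For every null set $Z\subset(\delta_1,\delta_2)$, there is a problem in the class that is weakly stable on both sides throughout $(\delta_1,\delta_2)$, but strongly stable on neither side at each level in $Z$.*

*Proof.* For the first assertion, enumerate $Z=\{r_k\}$ and take $f=-\sum_k2^{-k}1_{[r_k,\infty)}$.

For the second, choose open sets $Z_k\supset Z$ with $|Z_k|\le2^{-k}$, and take
$$f(\delta)=-\sum_k|Z_k\cap[\delta_1,\delta]|.$$
This function is continuous, and its derivative is $-\infty$ at every point of $Z$. ■

**Remark 1** *The hypothesis $\phi''\not\equiv0$ is necessary. For linear $\phi$, every level $\delta>\delta_0$ is strongly stable on the left [4, Corollary 1].*

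**Remark 2** *For $f=0$, Theorem 2 gives a problem that is strongly stable at every level of $(\delta_1,\delta_2)$ and has strictly feasible controls there, although none of its solutions satisfies the Slater condition. For a dense set $Z$, Corollary 1 shows that the levels satisfying the hypothesis of the convergence theorem [4, Theorem 5] need not contain any subinterval of $I$.*

**Remark 3** *The cost in Theorem 2 contains no Tikhonov term, and its integrand is not convex in $y$. We make no claim about pointwise control bounds combined with the quadratic cost of Theorem 1. The proof also depends on the dimension. The function $W$ is of class $C^{1,1}$ and has an interval of critical values, which is impossible in the plane by a theorem of Bates [2]. We do not know whether pointwise bounds allow the unstable levels to be dense in an interval when $n=2$.*
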